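\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A Note on Overwriting the Output under Layerwise Approximate Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A verifier who allows an error of $\delta$ in each layer of a ReLU network can be made to accept any output in a bounded range, after a change to the network that leaves its function intact.
This note simplifies the proof of that theorem, which is due to Zamir, with no loss in depth, width or weight bound.
The prover erases the true output $y$ and independently writes the target $z$, so that the analysis reduces to the identity $y+(R+z)-(R+y)=z$.
\end{abstract}

\section{Introduction}

Zamir~\cite{Zam26} recently showed that approximate checks of the individual layers of a neural network need not say anything about its output. Every ReLU network $F$ with outputs in $[-R,R]^m$ has an exactly equivalent, slightly wider version in which a prover can reach any $z\in[-R,R]^m$ while erring by at most $\delta$ per layer. The question arose from the approximate sum-check protocol of Bitan et al.~\cite{BDGIKT25}, and the answer bears on the design of proof systems for inference (see, e.g.,~\cite[\S8.2]{LY26}). Numerical error had earlier been exploited against verifiers of robustness~\cite{JR21,ZBCMJ21}.

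The only earlier proof we know of is the original one. It adds neurons that are silent in an honest run and that amplify an error made in the first layer. Its prover uses them to transmit the correction $\Delta=z-F(x)$. Since ReLU blocks negative numbers, this requires the standard encoding of a signed vector by its positive and negative parts (cf.~\cite[Lemma~5.1]{PZ24}). The proof bounds $\Delta$ by the triangle inequality, splits it by sign, estimates the norms of the two rescaled parts, and recombines them at the output.

Our observation is that the prover never needs to form this correction. Half of the added neurons can carry $R+F(x)$, to be subtracted, and the other half $R+z$, to be added. The subtraction sends every true output to the same corner of the cube, and the addition moves from that corner to the target. Both vectors lie in $[0,2R]^m$, which is merely the hypothesis restated. There is then no signed vector to bound, split or recombine, and the argument can be carried out on a single coordinate.

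The amplifying network below is Zamir's, and the simplification lies in the prover's strategy. Shifting a bounded signal into the region where ReLU is the identity is also a known device; see Hanin and Sellke~\cite[\S2.1]{HS17}. They remove the shift with a bias in the last layer. The present model has no biases, and here the two shifts cancel each other. The proof uses no result from these papers.

\section{Model: layerwise checks with a tolerance}

We use the model of~\cite{Zam26}. Let $\sigma(t)=\max(t,0)$, applied coordinatewise. A network $F=(A_1,\dots,A_k)$ of depth $k\ge2$ has layer maps
\[
f_i(y)=\sigma(A_iy)\quad(1\le i<k),\qquad f_k(y)=A_ky,
\]
and computes $F(x)=f_k\circ\dots\circ f_1(x)$. Its \emph{width} is the size of its largest hidden layer. It has \emph{weight bound} $g$ if all matrix entries lie in $[-g,g]$. It has \emph{output bound} $R$ if $\|F(x)\|_\infty\le R$ for all $x\in X$, where $X$ is the set of inputs under consideration.

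\begin{definition}[$\delta$-consistency]\label{def:cons}
A transcript $(\widehat y_0,\dots,\widehat y_k)$ is \emph{$\delta$-consistent} for $F$ on input $x$ if $\widehat y_0=x$ and
\[
\|\widehat y_i-f_i(\widehat y_{i-1})\|_\infty\le\delta\qquad(1\le i\le k).
\]
\end{definition}

\noindent
In particular, a prover passes if it changes each first-layer value by at most $\delta$ and then evaluates the remaining layers exactly from the values it reported.

The condition $k\ge2$ is implicit in~\cite{Zam26}. With no hidden layer, every accepted output is within $\delta$ of the true one, so the theorem below would fail for $R>\delta$.

\section{Construction: erase the output, write the target}

\begin{theorem}[Universal steering, Zamir~\cite{Zam26}]\label{thm:steer}
Let $F$ be a ReLU network with depth $k$, width $\bar m$, output dimension $m$, weight bound $g>1$ and output bound $R>0$. Let $\delta>0$ and put $M=2R/(\delta g^{k-2})$. There is a network $F'$ with depth $k$, width $\bar m+2m$, output dimension $m$ and weight bound $\max(g,M)$ that has the following properties.
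\begin{enumerate}
\item \textbf{(Exact equivalence)} $F'(x)=F(x)$ for every $x$.
\item \textbf{(Steering)} For every $x\in X$ and $z\in[-R,R]^m$, some $\delta$-consistent transcript for $F'$ on input $x$ ends in $z$.
\end{enumerate}
\end{theorem}

\paragraph{Construction.}
A \emph{chain} consists of $k-1$ new neurons, one per hidden layer, each joined to the next with weight $g$. For each output $j$, add to $F$ a \emph{writing} chain and an \emph{erasing} chain, and join their last neurons to output $j$ with weights $M$ and $-M$, respectively. All other new weights are zero. The resulting network $F'$ has the stated depth, width and weight bound.

\paragraph{Proof of Theorem~\ref{thm:steer}.}
\emph{Exact equivalence.}
Nothing feeds into a chain, so under exact inference all new neurons are $0$.

\smallskip
\emph{Steering.}
For each $j$, start the writing and erasing chains at
\[
\delta\,\frac{R+z_j}{2R}\qquad\text{and}\qquad\delta\,\frac{R+F(x)_j}{2R}
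\]
instead of $0$, and evaluate every other neuron exactly. Both numbers lie in $[0,\delta]$, so the transcript is $\delta$-consistent and ReLU acts as the identity along the chains. Each number therefore reaches output $j$ multiplied by $\pm g^{k-2}M=\pm2R/\delta$. The original hidden neurons are unaffected, so output $j$ equals
\[
F(x)_j+(R+z_j)-\bigl(R+F(x)_j\bigr)=z_j.\tag*{$\square$}
\]

\begin{remark}[Fewer neurons]
One shift can serve all coordinates. At the price of a slightly longer argument, this improves the width in Theorem~\ref{thm:steer} to $\bar m+m+1$ with the same weight bound.

Replace the erasing chains by a single \emph{reference} chain, joined to every output with weight $-M$. If $k\ge3$, also join its first neuron to the second neuron of every writing chain, with weight $g$. All new neurons still vanish under exact inference. To steer, start writing chain $j$ at
\[
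v_j=\delta\,\frac{z_j-F(x)_j}{2R}\in[-\delta,\delta],
\]
which Definition~\ref{def:cons} permits even when $v_j<0$. If $k=2$, start the reference chain at $0$; output $j$ is then $F(x)_j+Mv_j=z_j$. If $k\ge3$, start it at $\delta$. In layer $2$, writing chain $j$ holds $g(v_j+\delta)\ge0$ and the reference chain holds $g\delta$, so output $j$ is
\[
F(x)_j+g^{k-2}M\bigl((v_j+\delta)-\delta\bigr)=z_j.
\]
\end{remark}

\section{Takeaway}
Universal steering consists of two independent operations: erasing, which does not depend on the target, and writing, which does not depend on the input. Each is affine and uses only nonnegative activations, so the prover never has to compare the true output with the desired one.

\end{document}
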